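# Overdispersion and Unstable Feedback: The Exact Limit of Maximum Likelihood in Neural Negative Binomial INGARCH Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural negative binomial INGARCH model is fitted by conditional maximum likelihood, with no stability condition on its feedback. This study determines what such a fit estimates. Suppose the network uses $q$ lagged means and the Lyapunov exponent of its recursion is limited to $R>0$. For a general mixing count series, the maximized log-likelihood per observation exceeds that of the true law by an amount that converges, as first the sample and then the network grows, to a distortion–rate function evaluated at $qR$. For conditionally negative binomial data there is a sharp transition at an explicit Poisson–gamma mutual information. Below it, the excess is exactly $qR$, the fitted means are distributed as the true means times a scaled beta variable, and the estimated size parameter converges to an explicit wrong value. At and above it, the estimated overdispersion vanishes. The results hold for prescribed initial values of the recursion.

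## 1. Introduction

Counts recorded over time, such as disease notifications or hospital arrivals, usually vary more than a Poisson law allows. Zhu (2011) therefore gave the INGARCH model of Ferland et al. (2006) a negative binomial conditional distribution, whose size parameter $n$ measures the excess variation. Weiß et al. (2022) replaced the linear response by a softplus response, and Jahn (2023) replaced it by a neural network with one hidden layer. Andrews and Balakrishna (2025) combined these ideas in the neu-NB-INGARCH model. They estimate the weights and $n$ jointly by conditional maximum likelihood and compare fits by information criteria.

Consistency theory for such estimators assumes that the recursion for the mean forgets its initial value. Building on Bougerol (1993), Straumann and Mikosch (2006) require a negative Lyapunov exponent throughout the parameter set. Douc et al. (2013) treat count models under a forgetting condition, and Wintenberger (2013) and Blasques et al. (2018) impose an empirical contraction condition. For the softplus model, Lu and Zhu (2026) allow a unit root but keep the feedback coefficient inside $(-1,1)$. The neural model carries no corresponding restriction.

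It is known that instability can be harmful. Koiran and Sontag (1998) showed that the capacity of a recurrent network grows with the length of its input. McGoff and Nobel (2020) showed that least squares can be inconsistent for deterministic dynamical models of positive entropy. These results do not identify the limit of the estimator. In information theory, Weissman and Merhav (2003) related exponentially large classes of predictors to distortion–rate functions; see also Venkataramanan and Pradhan (2007). Their classes are codebooks designed separately for each sample size, whereas a network has a fixed number of weights.

In this paper, we ask how much of the overdispersion in a series the neural feedback absorbs. For data with true size $n_0$, we find an explicit increasing function $J$ on $[n_0,\infty]$, with $J(n_0)=0$ and $J(\infty)<\infty$, such that

$$\hat n\longrightarrow J^{-1}\big(\min\{qR,\,J(\infty)\}\big).$$

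The precise statement is Theorem 4.3, which also gives the limit of the maximized likelihood without any negative binomial assumption on the data. To our knowledge, neither limit has been determined before.

Two borrowed ideas enter the proof. The upper bound is an analogue of the entropy inequality of Ruelle (1978) and uses the reparametrization method of Yomdin (1987). The matching construction uses the posterior matching recursion of Shayevitz and Feder (2011), to whom the link between its expansion rate and mutual information is due. The main work is to realize this recursion by a logistic network with unbounded inputs, a prescribed starting value and a controlled exponent, and to solve the resulting variational problem.

## 2. A neural negative binomial INGARCH model

### 2.1 The model and the data

For $n\in(0,\infty]$, let $\gamma_n$ be a gamma variable with shape $n$ and mean one, with $\gamma_\infty=1$. The negative binomial law with size $n$ and mean $\lambda$ is the Poisson law with random mean $\lambda\gamma_n$:

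$$f_n(x\mid\lambda)=\frac{\lambda^x}{x!}\Big(1+\frac\lambda n\Big)^{-n}\prod_{v=0}^{x-1}\frac{n+v}{n+\lambda}.$$

Thus $f_\infty$ is the Poisson law. The following properties come from this formula and the generating function.

- **(P1)** $f_n(x\mid\lambda)$ is continuous in $(n,\lambda)\in(0,\infty]\times[0,\infty)$. For $n\ge n_*>0$ and $0<a\le\lambda\le b$, we have $|\ln f_n(x\mid\lambda)|\le C\{1+x\ln(1+x)\}$.
- **(P2)** $f_n(x\mid\lambda)\le 2^x(1+\lambda/2n)^{-n}$. Moreover, $f_n(x\mid\lambda)\le n$ if $x\ge1$ and $n\le1$.
- **(P3)** $\partial_\lambda\ln f_n(x\mid\lambda)=(x-\lambda)/(\lambda+\lambda^2/n)$.

**Definition 2.1** (Andrews and Balakrishna, 2025). Let $sp(y)=\ln(1+e^y)$ and $\sigma=sp'$. The neu-NB-INGARCH$(p,q)$ model with $L$ hidden neurons and weights $\mathbf u$ assigns to $X_t$ the conditional law $f_n(\cdot\mid\lambda_t)$, where

$$\lambda_t=sp\Big(\sum_{l=1}^L u_l^1\,\sigma\Big(\sum_k u^0_{kl}x_k\Big)\Big),\qquad \mathbf x=(1,X_{t-1},\dots,X_{t-p},\lambda_{t-1},\dots,\lambda_{t-q}).$$

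We fix $q\ge1$ and write $z_t=(\lambda_t,\dots,\lambda_{t-q+1})$. The counts $X_{1-p},\dots,X_s$ are observed. The initial value $z_0$ may depend on $s$ and on the data, provided it eventually lies in a fixed compact set $\mathcal Z\subset(0,\infty)^q$. Initialization at the sample mean is an example.

Put $\mathcal F_t=\sigma(X_t,X_{t-1},\dots)$ and $\pi_t(x)=P(X_t=x\mid\mathcal F_{t-1})$. Except in Theorem 2.1, which is deterministic, we assume:

**(A)** $\{X_t\}_{t\in\mathbb Z}$ is strictly stationary and mixing in the ergodic-theoretic sense, $E[X_t\ln(1+X_t)]<\infty$, and $0<\pi_t(0)<1$ almost surely.

This covers every stationary neu-NB-INGARCH$(p,0)$ process. By Doukhan and Neumann (2019), it also covers the softplus model under the second-moment conditions of Andrews and Balakrishna (2025).

### 2.2 Conditional maximum likelihood estimation

The conditional maximum likelihood estimator (CMLE) maximizes $l_s(\mathbf u,n)=\sum_{t=1}^s\ln f_n(X_t\mid\lambda_t)$. We first show that the weights have to be restricted.

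**Theorem 2.1.** *Let $p\ge1$ and $L\ge2$. For any counts and any initial value,*

$$\sup_{\mathbf u,n}\,l_s(\mathbf u,n)=\sum_{t=1}^s\ln f_\infty(X_t\mid X_t).$$

*Proof.* A Poisson mixture gives $x$ probability at most $f_\infty(x\mid x)$, which proves the upper bound.

Choose $e\in(0,\ln2)$ with $b=\lambda_0-X_0-e\ne0$, and put $a_t=sp^{-1}(X_t+e)\neq0$. Choose $v$ with the sign of $a_1$ and $|v|>\max_{1\le t\le s}|a_t|$. With $y_t=(\lambda_t-X_t-e)/b$, consider the two-neuron network

$$\lambda_{t+1}=sp\big(v\,[\sigma(c(1-y_t)+\tau)-2\sigma(-cy_t)]\big).$$

Here $y_0=1$. We seek $\tau,\zeta_1,\dots,\zeta_{s-1}$ such that $y_t=\zeta_t/c$ for $1\le t\le s$, where $\zeta_s=0$. Apply $sp^{-1}$ to the resulting $s$ equations. As $c\to\infty$, they converge locally uniformly to

$$a_1=v\,\sigma(\tau),\qquad a_{t+1}=v\,[1-2\sigma(-\zeta_t)],\quad 1\le t<s.$$

Each limiting equation has one unknown and a strict change of sign. The Poincaré–Miranda theorem (Appendix A.1) gives a solution in a fixed cube for all large $c$. Hence $\lambda_t\to X_t+e$. Now let $e\to0$ and $n\to\infty$. ∎

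### 2.3 The Lyapunov exponent of the feedback

Let $\mathrm{Lip}_{j,k}(\mathbf u)$ be the Lipschitz constant of the map $z_j\mapsto z_k$ on $\mathbb R^q$, with the counts held fixed. It is at most $C^{k-j}$, locally uniformly in $\mathbf u$. By the subadditive ergodic theorem,

$$\chi(\mathbf u)=\lim_{m\to\infty}\frac1m\ln \mathrm{Lip}_{0,m}(\mathbf u)=\inf_m\frac1mE\ln\mathrm{Lip}_{0,m}(\mathbf u)\quad\text{a.s.}$$

The usual invertibility condition is $\chi<0$. The exponent is unchanged if $\mathbb R^q$ is replaced by $[0,A]^q$, where $A$ bounds the output of the network, since this cube is entered within $q$ steps. Computing on such a cube and using Fatou's lemma shows that $\chi$ is upper semicontinuous.

We regard a smaller network as a larger one with some zero weights. A compact set of networks always means a compact set of weights for some fixed $p$ and $L$.

**Definition 2.2.** An *$R$-sieve* is an increasing sequence $\mathcal K_1,\mathcal K_2,\dots$ of compact sets of networks on which $\chi\le R$, such that every compact set on which $\chi<R$ is contained in some $\mathcal K_N$.

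Such sieves exist because $\{\chi<R\}$ is open for each $p$ and $L$. We measure a fit by its *gain* over the true law,

$$G_s(\mathbf u,n)=\frac1s\sum_{t=1}^s\ln\frac{f_n(X_t\mid\lambda_t)}{\pi_t(X_t)}.$$

The next section studies the variational problem that governs this quantity.

## 3. The gain from limited information

### 3.1 A distortion–rate function

Write $(\pi,X)=(\pi_1,X_1)$, and give probability mass functions the $\ell^1$ distance. The entropy $H=-E\ln\pi(X)$ is finite because $EX<\infty$. For random variables $Y$ and $\Lambda\ge0$ defined jointly with $(\pi,X)$, put

$$I(Y)=E\,\mathrm{KL}\big(P(X\in\cdot\mid\pi,Y)\,\|\,\pi\big),\qquad G(n,\Lambda)=E\ln\frac{f_n(X\mid\Lambda)}{\pi(X)},$$

where KL is the Kullback–Leibler divergence. Thus $I(Y)$ is the mutual information of $X$ and $Y$ given $\pi$. For $r\ge0$, define

$$\Delta(r)=\sup\{G(n,\Lambda):\ 0<n\le\infty,\ I(\Lambda)\le r\}.\tag{3.1}$$

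This is finite, since $G(\infty,1)\le\Delta(r)\le H$.

If $\nu$ is the law of $(\pi,X,\Lambda)$, let $\tilde\nu$ be the law obtained by keeping $(\pi,\Lambda)$ and redrawing $X$ from $\pi$. Then $I(\Lambda)=\mathrm{KL}(\nu\|\tilde\nu)$. The map $\nu\mapsto\tilde\nu$ is affine and weakly continuous, so $I$ is convex and lower semicontinuous in $\nu$.

**Lemma 3.1.** *Suppose $I(\Lambda_i)\le r$ and $G(n_i,\Lambda_i)\to\Delta(r)$. Then, along a subsequence, $n_i$ and the law of $(\pi,X,\Lambda_i)$ converge to a maximizer of (3.1).*

*Proof.* By (P2), $G(n,\Lambda)\le H+P(X\ge1)\ln n$ for $n\le1$. Hence eventually $n_i\ge n_*>0$. By (P2) again,

$$G(n_i,\Lambda_i)\le H+EX\ln2-n_*E\ln(1+\Lambda_i/2n_*),$$

so the laws are tight. Since $\ln f_n(x\mid\lambda)$ is nonpositive and upper semicontinuous, $G$ is upper semicontinuous. Together with the lower semicontinuity of $I$, this proves the lemma. ∎

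### 3.2 Solution for negative binomial data

In this subsection, $\pi_t=f_{n_0}(\cdot\mid\mu_t)$ with $0<n_0<\infty$, and $\mu=\mu_1$. The dependence of $\mu_t$ on the past is arbitrary. Define

$$W_{n_0}=1,\qquad W_n\sim\frac n{n_0}\,\mathrm{Beta}(n_0,n-n_0)\quad(n_0<n<\infty),\qquad W_\infty\sim\gamma_{n_0}.$$

The classical beta–gamma identity gives $W_n\gamma_n\overset d=\gamma_{n_0}$ for independent factors. We may therefore generate $X$ by drawing $W_n$ independently of $\mu$, and then

$$\Lambda^{(n)}=\mu W_n,\qquad X\mid\mu,W_n\sim f_n(\cdot\mid\Lambda^{(n)}).\tag{3.2}$$

Put

$$J(n)=I(\Lambda^{(n)})=E\,\mathrm{KL}\big(f_n(\cdot\mid\mu W_n)\,\|\,f_{n_0}(\cdot\mid\mu)\big).$$

**Theorem 3.1.** *The function $J$ is continuous and strictly increasing on $[n_0,\infty]$, with $J(n_0)=0$ and $J(\infty)\le H$.*

*(i) If $0\le r\le J(\infty)$, then $\Delta(r)=r$. The unique maximizer is $n=J^{-1}(r)$ with the joint law (3.2).*

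*(ii) If $r>J(\infty)$, then $\Delta(r)<r$, and every maximizer has $n=\infty$.*

*Proof.* For any $(n,\Lambda)$,

$$G(n,\Lambda)=I(\Lambda)-E\,\mathrm{KL}\big(P(X\in\cdot\mid\mu,\Lambda)\,\|\,f_n(\cdot\mid\Lambda)\big).$$

Hence $G\le I$, with equality exactly when $X\mid\mu,\Lambda\sim f_n(\cdot\mid\Lambda)$.

Suppose equality holds. A Poisson mixture determines its mixing law, so $\Lambda\gamma_n\overset d=\mu\gamma_{n_0}$ given $\mu$. In particular $\Lambda>0$, and comparing the first two moments gives $n\ge n_0$. The characteristic function of $\ln\gamma_n$ has no zeros, because the gamma function has none. The conditional law of $\Lambda$ is therefore determined, and it is that of $\mu W_n$. Thus $G=I$ holds exactly for the laws (3.2).

With $\varphi(y)=-y\ln y$, we have

$$J(n)=H-\sum_{x\ge0}E\,\varphi\big(f_n(x\mid\mu W_n)\big).$$

Each term is continuous in $n$. By Jensen's inequality it is at most $\varphi(P(X=x))$, which is summable. Hence $J$ is continuous.

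For $n<n'$, take an independent nondegenerate $W'$ with $W'\gamma_{n'}\overset d=\gamma_n$. Then $f_n(x\mid\lambda)=Ef_{n'}(x\mid\lambda W')$, and $W_nW'\overset d=W_{n'}$ by the uniqueness just used. Strict concavity of $\varphi$ gives $J(n')>J(n)$.

This proves (i). Since the supremum is attained, it also proves that $\Delta(r)<r$ for $r>J(\infty)$.

Finally, let $r>J(\infty)$ and suppose a maximizer $(n,\Lambda)$ has $n<\infty$. Given $(\mu,X,\Lambda)$, draw $Y$ from the gamma law with shape $n+X$ and rate $n+\Lambda$. Its density relative to the law of $\gamma_n$ is $y\mapsto f_\infty(X\mid\Lambda y)/f_n(X\mid\Lambda)$. The expected divergence between these two laws is therefore

$$k=E\ln\frac{f_\infty(X\mid\Lambda Y)}{f_n(X\mid\Lambda)}\in(0,\infty).$$

It follows that $G(\infty,\Lambda Y)=\Delta(r)+k$. Mutual information is at most the expected divergence from any fixed reference law, so the chain rule gives $I(\Lambda Y)\le r+k$.

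Choose $\theta\in(0,1)$ with $\theta(r+k)+(1-\theta)J(\infty)=r$. Mix the joint laws of $\Lambda Y$ and $\Lambda^{(\infty)}$ with weights $\theta$ and $1-\theta$. The mixture has information at most $r$. At $n=\infty$ its gain is

$$\theta(\Delta(r)+k)+(1-\theta)J(\infty)=r-\theta(r-\Delta(r))>\Delta(r),$$

a contradiction. ∎

**Example 3.1.** Given $(\mu,X)$, the variable $W_\infty$ is gamma with shape $n_0+X$ and rate $n_0+\mu$. Its expected divergence from the prior gives the transition point in closed form:

$$J(\infty)=E\Big[X\,\frac{\Gamma'}{\Gamma}(n_0+X)-\ln\frac{\Gamma(n_0+X)}{\Gamma(n_0)}+n_0\ln\Big(1+\frac\mu{n_0}\Big)-\mu\Big].$$

## 4. The limit of the conditional maximum likelihood estimator

We return to a general process satisfying (A) and show that the CMLE solves (3.1) with $r=qR$.

### 4.1 Information carried by the fitted means

**Theorem 4.1.** *Let $R\ge0$, and let $\mathcal K$ be a compact set of networks on which $\chi\le R$. Almost surely, the following holds for every choice of weights $\mathbf u_s\in\mathcal K$ and initial values in $\mathcal Z$.*

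*The empirical laws of $(\pi_t,X_t,\lambda_t)$, $1\le t\le s$, are tight. Every limit point is the law of a triple $(\pi,X,\Lambda)$ with $I(\Lambda)\le qR$. If $n_s\to n>0$ along the same subsequence, then $G_s(\mathbf u_s,n_s)\to G(n,\Lambda)$. Consequently,*

$$\limsup_{s\to\infty}\ \sup_{\mathbf u\in\mathcal K,\,n}G_s(\mathbf u,n)\le\Delta(qR).$$

*Proof.* Let $g(\pi,x,\lambda)$ be bounded and Lipschitz, and put

$$\phi_t(\lambda)=g(\pi_t,X_t,\lambda)-\ln\sum_x\pi_t(x)e^{g(\pi_t,x,\lambda)}.$$

Then $E[e^{\phi_t(\lambda)}\mid\mathcal F_{t-1}]=1$. Write $\vartheta=(\mathbf u,z_0)\in\mathbb R^d$. We first prove that

$$\limsup_{s\to\infty}\ \sup_{\vartheta\in\mathcal K\times\mathcal Z}\ \frac1s\sum_{t=1}^s\phi_t(\lambda_t(\vartheta))\le qR\quad\text{a.s.}\tag{4.1}$$

*Step 1: derivatives over a block.* Let $A$ exceed all initial values and all outputs of networks in a neighbourhood of $\mathcal K$. Put

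$$K^{(m)}(\mathbf u)=1\vee\max_{k\le m}\ \sup_{z_0\in[0,A]^q}\|\partial z_k/\partial\vartheta\|.$$

The chain rule gives

$$K^{(m)}\le C\max_{0\le j\le k\le m}\mathrm{Lip}_{j,k}\ \sum_{t=1-p}^m(1+X_t).$$

For fixed $m_0$, the logarithm of the maximum is at most $\sum_{0\le i<m/m_0}\ln^+\mathrm{Lip}_{im_0,(i+1)m_0}+O(m_0)$. The expected logarithm of the sum over $t$ is $O(\ln m)$. Letting $m\to\infty$ and then $m_0\to\infty$ shows that $\limsup_m m^{-1}E\ln K^{(m)}(\mathbf u)\le R$ for each $\mathbf u\in\mathcal K$.

Fix $\mathbf u^*\in\mathcal K$, $\varepsilon>0$ and an integer $\alpha\ge d/\varepsilon$. Let $C_0=C_0(\alpha,d,q)$ be the constant in (4.2) below. Choose $m$ with $\ln C_0\le\varepsilon m$ and $E\ln K^{(m)}(\mathbf u^*)<m(R+\varepsilon)$. By dominated convergence, the last inequality remains true for $K_0=\sup_{\mathbf u\in V}K^{(m)}(\mathbf u)$, where $V$ is a small open cube around $\mathbf u^*$.

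Let $M_0$ bound all derivatives of $z_1,\dots,z_m$ up to order $\alpha$ on $V\times[0,A]^q$. It can be taken polynomial in the counts, so $E\ln^+M_0<\infty$. Let $(K_b,M_b)$ be the shift of $(K_0,M_0)$ by $bm$ time units.

*Step 2: a tree of charts.* Write $[\psi]_\alpha$ for the supremum of the absolute partial derivatives of $\psi$ of orders $1,\dots,\alpha$. Fix $\delta\in(0,1)$. A chart of generation $b$ is a $C^\alpha$ map $\psi:(0,1)^d\to V\times(0,A)^q$ with

$$[\psi]_\alpha\le\delta,\qquad[z_{bm}\circ\psi]_\alpha\le\delta.$$

Start with finitely many affine charts covering $V\times(0,A)^q$. For a chart of generation $b$ and $1\le k\le m$, the higher-order chain rule gives

$$[z_{bm+k}\circ\psi]_\alpha\le C_1\delta\,(K_b+\delta M_b),\qquad C_1=C_1(\alpha,d,q).$$

Indeed, every term involving a second or higher derivative of the block map contains at least two factors bounded by $\delta$.

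Apply Lemma A.1 to $\delta^{-1}z_{(b+1)m}\circ\psi$, compose $\psi$ with the resulting maps, and subdivide into a bounded number of cubes to restore the bound on $[\psi]_\alpha$. This covers the image of $\psi$ by at most

$$N_b=C_0(K_b+\delta M_b)^{q+d/\alpha}\tag{4.2}$$

charts of generation $b+1$, called its children. Generation $b$ is a function of finitely many counts up to time $bm$.

*Step 3: a supermartingale.* Let $\vartheta_\psi$ be the image under $\psi$ of the centre of the cube. Give each initial chart weight one. Give each child of a generation-$b$ chart $\psi$ the weight of $\psi$ multiplied by

$$N_b^{-1}\exp\sum_{t=bm+1}^{(b+1)m}\phi_t(\lambda_t(\vartheta_\psi)).$$

Each $\lambda_t(\vartheta_\psi)$ here is $\mathcal F_{t-1}$-measurable. The total weight $T_b$ of generation $b$ is therefore a nonnegative $(\mathcal F_{bm})$-supermartingale, and $\sup_bT_b<\infty$ almost surely.

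Any $\vartheta\in V\times(0,A)^q$ lies in the images of a line of descendants. Along this line, $|\lambda_t(\vartheta)-\lambda_t(\vartheta_\psi)|\le dC_1\delta(K_b+\delta M_b)$ during block $b$. Hence

$$\sum_{t=1}^{Bm}\phi_t(\lambda_t(\vartheta))\le\ln T_B+\sum_{b<B}\Big[\ln N_b+Cm\min\{1,\delta(K_b+\delta M_b)\}\Big].$$

The right side does not depend on $\vartheta$. Apply the ergodic theorem and let $\delta\to0$. The upper limit in (4.1), taken over $\mathbf u\in V$, is then at most $\varepsilon+(q+\varepsilon)(R+\varepsilon)$. Finitely many such cubes cover $\mathcal K$, and $\varepsilon$ is arbitrary, so (4.1) follows.

*Step 4: limit points.* The empirical law of $(\pi_t,X_t)$ converges by ergodicity, and the $\lambda_t$ stay in a compact subinterval of $(0,\infty)$. This gives tightness.

By separability, there is a countable class of bounded Lipschitz functions of which every such function is a bounded pointwise limit. Almost surely (4.1) holds for the whole class. Jensen's inequality then gives $\nu(g)-\ln\tilde\nu(e^g)\le qR$ for every limit point $\nu$ and every bounded Lipschitz $g$. By the Donsker–Varadhan formula (Appendix A.1), $I(\Lambda)\le qR$.

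Convergence of the gain follows from (P1), with uniform integrability supplied by (A) and the ergodic theorem. If instead $n_s\to0$, then $G_s\to-\infty$ by (P2). ∎

### 4.2 Approximation over all counts

The usual approximation theorems concern bounded inputs. They do not suffice here, because a single large count could destroy the memory of the recursion. The next lemma uses the discreteness of the inputs to obtain a uniform result.

**Lemma 4.1.** *Let $g_\tau(x,\lambda)>0$ be defined for $x\in\mathbb N_0^p$, $\lambda\in\mathbb R$ and $\tau$ in a compact cube. Suppose that it depends on $x$ only through $(x_i\wedge M)_i$, that $g$ and $\partial_\lambda g$ are continuous in $(\tau,\lambda)$, and that $\partial_\lambda g=0$ outside a fixed compact interval.*

*For any $\delta,A_0>0$, there are $A\ge A_0$ and networks $\mathbf u(\tau)$, continuous in $\tau$ and with outputs in $(0,A)$, that approximate $g_\tau$ and $\partial_\lambda g_\tau$ within $\delta$ on all of $\mathbb N_0^p\times[0,A]$.*

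*Proof.* It suffices to approximate $sp^{-1}\circ g_\tau$. Use a partition of unity in $\tau$ and the identity $1\{x_i\ge M\}=1-\sum_{j<M}1\{x_i=j\}$. This reduces the problem to a finite sum of terms $c(\tau)1\{x_S=y\}k(\lambda)$, where $c$ is continuous, $S\subset\{1,\dots,p\}$, and $k'$ is continuous with compact support.

As $\beta\to\infty$, the function $k(-\infty)+\int k'(v)\sigma(\beta(\lambda-v))\,dv$ converges to $k$ uniformly on $\mathbb R$, together with its derivative. Taking Riemann sums, we are left with finitely many terms

$$c(\tau)\,1\{x_S=y\}\,\sigma(a_1+a_2\lambda).$$

Each will be replaced by two neurons with output weights $\pm c(\tau)$. A bound $A\ge A_0$ on the output can therefore be fixed now.

Choose $w$ with positive, rationally independent coordinates, and put $\xi(x)=w\cdot(x_S-y)$. It vanishes only at $x_S=y$, and only finitely many $x_S$ give $|\xi|\le1$. Hence $|\xi|\ge2\xi_0>0$ whenever $x_S\ne y$. As $\beta\to\infty$,

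$$\sigma(a_1+a_2\lambda-\beta\xi(x))-\sigma(-\beta(\xi(x)+\xi_0))\longrightarrow1\{x_S=y\}\,\sigma(a_1+a_2\lambda)$$

uniformly on $\mathbb N_0^p\times[0,A]$, together with the $\lambda$-derivative. ∎

### 4.3 Networks that attain the bound

**Theorem 4.2.** *Let $R>0$ and $\varepsilon>0$. There are $n$ and a compact set $\mathcal K$ of networks on which $\chi<R$ such that, with probability at least $1-\varepsilon$,*

$$\liminf_{s\to\infty}\ \inf_{z_0\in\mathcal Z}\ \max_{\mathbf u\in\mathcal K}G_s(\mathbf u,n)\ge\Delta(qR)-\varepsilon.$$

The proof builds a recursion with a repelling trajectory that is correlated with the current count in a nearly optimal way. The weights are then tuned so that the prescribed initial value follows this trajectory.

*Proof.* Call a random element *local* if it is a function of finitely many truncated counts $X_j\wedge M$. Every $\mathcal F_t$-measurable element of a separable metric space is a limit in probability of local $\mathcal F_t$-measurable ones. The auxiliary variables in Step 1 are taken conditionally independent of the process given $(\pi,X)$.

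*Step 1: a smooth, nearly optimal law.* Start from a maximizer $(n,\Lambda)$ of (3.1) with $r=qR$. Independently, replace $\Lambda$ by $1$ with a small probability, and by $X$ with a much smaller positive probability. Let $Y$ record the resulting value and which case occurred. We can arrange that $I(Y)<qR$ and that the gain still exceeds $\Delta(qR)-\varepsilon$.

Put $\bar\Lambda=E[X\mid\pi,Y]$. By (P3), using $\bar\Lambda$ does not decrease the gain. By (P3) and monotone convergence, the gain still exceeds $\Delta(qR)-\varepsilon$ after $\bar\Lambda$ is clipped to a large interval $[a,b]\subset(0,\infty)$. Since $0<\pi(0)<1$, the law of $\bar\Lambda$ given $\pi$ is almost surely nondegenerate.

Let $Q^0$ be the quantile function of this law, and let $U^0$ be the randomized probability integral transform of $\bar\Lambda$ given $\pi$. Then $U^0$ is uniform and independent of $\mathcal F_0$, and

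$$E[X\mid\pi,U^0]=\bar\Lambda=Q^0(U^0).$$

Approximate the clipped $Q^0$, in probability and in the norm of $L^1[0,1]$, by a local $\mathcal F_0$-measurable function $Q_1$. We take its values among the increasing $C^1$ diffeomorphisms $\mathbb R\to(0,\infty)$ that map $[0,1]$ into $[a,b]$. By (P1), we can keep $G(n,Q_1(U^0))>\Delta(qR)-\varepsilon$.

Next draw $B\sim\mathrm{Bin}(k,U^0)$ and $U\sim\mathrm{Beta}(B+1,k-B+1)$. Then $U$ is uniform, independent of $\mathcal F_0$, and tends to $U^0$ in probability as $k\to\infty$. Its conditional distribution function $F_1$ given $\mathcal F_1$ depends only on $(\pi,X)$. It belongs to the set $\mathcal B$ of mixtures of these $k+1$ beta distribution functions. Members of $\mathcal B$ are strictly increasing on $[0,1]$, with first derivative at most $k+1$ and uniformly bounded second derivative there. Fix $k\ge1$ so large that

$$G(n,Q_1(U))>\Delta(qR)-\varepsilon,\qquad E\ln F_1'(U)=I(U)\le I(Y)<qR.\tag{4.3}$$

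Let $Q_t,F_t$ be the time shifts of $Q_1,F_1$. We have $E[F_t(u)\mid\mathcal F_{t-1}]=u$. For $0<u<1$, the probability $P(U\le u\mid U^0)$ is strictly decreasing in $U^0$, while $Q^0$ is nondecreasing and nonconstant. Therefore

$$E[X(F_1(u)-u)\mid\mathcal F_0]=\mathrm{Cov}\big(Q^0(U^0),P(U\le u\mid U^0)\mid\pi\big)<0.$$

Almost surely, then, the continuous function $V_t(u)=\mathrm{Var}(F_t(u)\mid\mathcal F_{t-1})$ is positive on $(0,1)$.

*Step 2: the repelling trajectory.* For $u\in[0,1]$, the sequence

$$M^t_j(u)=F_{t+(j-1)q}\circ\dots\circ F_{t+q}\circ F_t(u)$$

is a bounded martingale in $j$. It converges, and $\sum_jV_{t+jq}(M_j^t(u))<\infty$ almost surely. By the ergodic theorem, the minima of $V_{t+jq}$ over any compact subinterval of $(0,1)$ have an infinite sum. The limit is therefore $0$ or $1$. Given $\mathcal F_t$, it equals $1$ with probability $F_t(u)$.

Let $U_t$ be the infimum of the rational $u$ with limit $1$. By monotonicity, the limit is $0$ for all $u<U_t$ and $1$ for all $u>U_t$. The conditional distribution function of $U_t$ given $\mathcal F_t$ is $F_t$. Thus $U_t$ is a stationary function of the two-sided process, and $(Q_t,X_t,F_t,U_t)$ has the law of $(Q_1,X,F_1,U)$.

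*Step 3: expelling all other trajectories.* Fix $D\ge8$ such that $|Q_t^{-1}(\lambda)|\le D/2-2$ for every coordinate $\lambda$ of a point of $\mathcal Z$. Let $\rho>0$ be small and $0<\eta<\rho/3$. Choose a nondecreasing $C^1$ function $h$ on $[0,1]$ such that:

- $h=-D$ on $[0,\eta/2]$ and $h=D$ on $[1-\eta/2,1]$;
- $h(y)=y$ on $[2\eta,1-2\eta]$, with $h(y)\le y$ to the left and $h(y)\ge y$ to the right;
- $h(\eta)=-\eta$, $h(1-\eta)=1+\eta$, and $h'\le4$ on $[\eta,1-\eta]$.

For $F\in\mathcal B$, the map $h\circ F$ is $C^1$ on $\mathbb R$. Put $C_h=1+(k+1)\max h'$.

Let $E_t$ be the event that $2\rho<U_t<1-2\rho$ and

$$\sup_jM_j^t(U_t-\rho)\le1-2\eta,\qquad M_{j_0}^t(U_t-\rho)\le\eta/2,$$

$$\inf_jM_j^t(U_t+\rho)\ge2\eta,\qquad M_{j_0}^t(U_t+\rho)\ge1-\eta/2.$$

By Step 2, choosing first $\eta$ and then $j_0$ gives $P(E_t)\ge1-5\rho$.

On $E_t$, the trajectory of any $v\le U_t-\rho$ under $h\circ F_t,\ h\circ F_{t+q},\dots$ stays at or below $M_j^t(U_t-\rho)$. This follows by induction, since $h(y)\le y$ for $y\le1-2\eta$. The trajectory therefore equals $-D$ after $j_0$ steps. Likewise, every $v\ge U_t+\rho$ is sent to $D$.

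Choose $0<\delta<\eta$ so small that errors of size $C_h\delta$ at each step change a trajectory by less than one over $j_0$ steps. Choose a stationary local $\mathcal F_t$-measurable $\tilde F_t\in\mathcal B$ for which

$$\|\tilde F_t-F_t\|_{C^1[0,1]}\le\delta\tag{4.4}$$

has probability close to one.

*Step 4: the networks.* Given $q$ distinct binary words of length $\kappa$, say that time $t$ has *mark* $j$ if $(1\{X_{t-i}>0\})_{0\le i<\kappa}$ is the $j$th word.

The law of the infinite binary past has no atoms. Indeed, an atom would make the ergodic binary process periodic, contrary to $0<\pi_t(0)<1$. By compactness, the largest probability of a word tends to zero as $\kappa\to\infty$. Since periodic sequences form a null set, the words observed at times $1-q,\dots,0$ are distinct with probability at least $1-\varepsilon$ for large $\kappa$.

Call $t$ *good* if $E_t\cap E_{t+q}$ holds and all the times $t,t+q,\dots,t+(j_0+1)q$ are unmarked and satisfy (4.4). Otherwise call it *bad*. Choose $\tilde F$ and $\kappa$ so that, for every choice of words,

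$$P(t\text{ is bad})\le11\rho,\qquad P(t\text{ is marked})\ln C_h\le\rho.\tag{4.5}$$

For $\tau\in[-D/2,D/2]^q$, put $\tau(t)=\tau_j$ if $t$ has mark $j$, and $\tau(t)=0$ if $t$ is unmarked. Consider the response

$$\lambda_{t+q}=Q_{t+q}\Big(h\circ\tilde F_t\big(Q_t^{-1}(\lambda_t)-\tau(t)\big)\Big),$$

extended as a constant to $\lambda_t\le0$. It depends on $\lambda_t$ and on finitely many truncated counts before time $t+q$, so Lemma 4.1 applies. Let $\mathcal K$ consist of the approximating networks for all $\tau$ and all the finitely many choices of words. This set is compact.

For these networks, use the coordinates $v_t=Q_t^{-1}(\lambda_t)-\tau(t)$. With $A_0$ large and the approximation fine enough,

$$v_{t+q}=S_t(v_t)-\tau(t+q),\qquad\|S_t-h\circ\tilde F_t\|_{C^1[-2D,2D]}\le\delta.$$

Moreover, $|v_t|\le2D$ for all $t>q$ from any initial value, and for all $t\ge1-q$ if $z_0\in\mathcal Z$. At such times two facts hold.

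- **(a)** If $v_t\le0$, then $v_{t+q}<0$. If $v_t\ge1$, then $v_{t+q}>1$. In both cases $|S_t'(v_t)|\le\delta<1$.
- **(b)** If $t$ is good and $v_{t+(j_0+1)q}\in[0,1]$, then $|v_t-U_t|<\rho$ and $|v_{t+q}-U_{t+q}|<\rho$.

Fact (a) follows from $|\tau(t+q)|\le D/2$. Fact (b) follows from Step 3 and (a).

*Step 5: the exponent.* Suppose $v_{t+(j_0+1)q}\in[0,1]$. If $t$ is good, then (b) gives $v_{t+q}\in(\rho,1-\rho)$. Hence $\tilde F_t(v_t)\in(2\eta,1-2\eta)$, where $h'=1$, and

$$|S_t'(v_t)|\le F_t'(U_t)+C_k\rho,$$

with $C_k$ depending only on $k$.

If $t$ is bad and $t+q$ is unmarked, then $S_t(v_t)\in[0,1]$. This forces $\tilde F_t(v_t)\in[\eta,1-\eta]$, so $|S_t'(v_t)|\le4k+5$. In every case $|S_t'(v_t)|\le C_h$. Therefore $\ln|S_t'(v_t)|\le Z_t$, where

$$Z_t=1_{\{t\text{ good}\}}\ln\big(F_t'(U_t)+C_k\rho\big)+1_{\{t\text{ bad}\}}\ln(4k+5)+1_{\{t+q\text{ marked}\}}\ln C_h.$$

The sequence $Z_t$ is bounded and stationary, and it does not depend on the initial value or on $\tau$. Since $\ln F_1'(U)$ is integrable, (4.3) and (4.5) give $EZ_t<qR$ for small $\rho$.

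The $q$ residue classes of time evolve separately. The Jacobian of $z_{2q}\mapsto z_{Nq}$ is thus diagonal, and its entries are products of the $S_t'(v_t)$, up to bounded factors. In each class, the bound by $Z_t$ applies until the last $j_0+1$ steps before the trajectory leaves $[0,1]$, if it ever does. After it leaves, all factors are less than one by (a). Consequently,

$$\ln\mathrm{Lip}_{0,Nq}\le O(1)+\max_{q<t\le2q}\ \max_{0\le N'\le N}\ \sum_{j<N'}Z_{t+jq}.$$

By (A), the $q$-step shift is ergodic. Hence $\chi\le(EZ_t)^+/q<R$ on $\mathcal K$.

*Step 6: the gain.* Suppose the words observed at times $1-q,\dots,0$ are distinct, and use them as the marks, in this order. Fix $z_0\in\mathcal Z$.

If $\tau_j=D/2$, then $v_{j-q}\le-2$. If $\tau_j=-D/2$, then $v_{j-q}\ge2$. By (a) and the Poincaré–Miranda theorem, for every $N$ there is a $\tau$ with $v_{j+Nq}=1/2$ for $j=1,\dots,q$. All earlier $v_t$ then lie in $(0,1)$.

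Take $Nq\ge s+(j_0+1)q$. Then (b) applies at every good time $t\le s$. At bad times, $\lambda_t\in Q_t([-D,D])$. By (P1),

$$\ln f_n(X_t\mid\lambda_t)\ge\min_{|v-U_t|\le\rho}\ln f_n(X_t\mid Q_t(v))-C\,1_{\{t\text{ bad}\}}\{1+X_t\ln(1+X_t)\},$$

where $C$ does not depend on $\rho$. The right side is stationary and does not involve $z_0$. As $\rho\to0$, its mean tends to $E\ln f_n(X\mid Q_1(U))$, uniformly in the choice of words. Fix $\rho$ small and apply the ergodic theorem for each of the finitely many choices. The result follows from (4.3). ∎

### 4.4 The limit theorem

Let $(\hat{\mathbf u}_{s,N},\hat n_{s,N})$ be a CMLE over $\mathcal K_N\times(0,\infty]$. By (P2), it exists once the sample contains a positive count. Let $\hat G_{s,N}$ be its gain and $\hat\lambda_t$ its fitted means.

**Theorem 4.3.** *Assume (A). Let $R>0$ and let $(\mathcal K_N)$ be any $R$-sieve. Almost surely,*

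$$\lim_{N\to\infty}\liminf_{s\to\infty}\hat G_{s,N}=\lim_{N\to\infty}\limsup_{s\to\infty}\hat G_{s,N}=\Delta(qR).\tag{4.6}$$

*Suppose in addition that $\pi_t=f_{n_0}(\cdot\mid\mu_t)$ with $n_0<\infty$, and put $n_R=J^{-1}(\min\{qR,J(\infty)\})$. Then, almost surely,*

$$\lim_{N\to\infty}\limsup_{s\to\infty}\Big|\frac1{\hat n_{s,N}}-\frac1{n_R}\Big|=0.$$

*The limit (4.6) equals $qR$ if and only if $qR\le J(\infty)$. In that case, the empirical law of $(\mu_t,\hat\lambda_t,X_t)$ converges weakly, in the same iterated sense, to the law (3.2) with $n=n_R$.*

*Proof.* Theorem 4.1 gives the upper bound in (4.6) for every $N$. The set in Theorem 4.2 is contained in $\mathcal K_N$ for large $N$. Since $\hat G_{s,N}$ increases with $N$ and $\varepsilon$ is arbitrary, (4.6) follows.

Fix a sample path on which (4.6) holds and Theorem 4.1 holds for every $\mathcal K_N$. Suppose one of the two remaining convergence statements fails. Then there are $N_i\to\infty$ and, for each $i$, a limit point $(n_i,\Lambda_i)$ as $s\to\infty$, all at least a fixed distance from the asserted limit. Theorem 4.1 gives $I(\Lambda_i)\le qR$, and (4.6) gives $G(n_i,\Lambda_i)\to\Delta(qR)$. By Lemma 3.1, a subsequence converges to a maximizer of (3.1). Since $\mu$ is a continuous function of $\pi(0)$, this contradicts Theorem 3.1. The same theorem gives the statement about the value $qR$. ∎

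**Remark 4.1.** Every $R>0$ gives $n_R>n_0$, even when the true model is a stable network in the sieve. However small $R$ is, the limiting fit is Poisson once $q\ge J(\infty)/R$.

**Remark 4.2.** For fixed $N$, the penalties of AIC and BIC are $o(s)$. With negative binomial data and $N$ large, both criteria therefore eventually prefer the fit over $\mathcal K_N$ to the true law. Moreover, when $qR\le J(\infty)$, the limiting law of a count given its fitted mean is exactly the fitted law, by (3.2). The fit thus appears correctly calibrated in sample.

## 5. Conclusion

This paper identifies the limit of conditional maximum likelihood in the neu-NB-INGARCH model when its feedback may be unstable. The fitted means solve a distortion–rate problem whose rate is the number of lagged means times the permitted Lyapunov exponent. For negative binomial data, the feedback absorbs a beta factor of the gamma mixing variable. It absorbs the whole variable at $qR=J(\infty)$, and from that point on no overdispersion is reported. An estimate of $n$ therefore has to be read together with the stability restriction under which it was obtained.

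The results concern the global maximizer, with the sample size tending to infinity before the size of the network. They give no rate in $p$ and $L$, and they do not say whether a local optimizer reaches these maxima in a given data set.

## Appendix

### A.1 Two classical results

**Poincaré–Miranda theorem** (see Kulpa, 1997). A continuous map from a closed cube in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $j$, its $j$th component is nonpositive on one of the two faces orthogonal to the $j$th axis and nonnegative on the other.

**Donsker–Varadhan formula** (see Dupuis and Ellis, 1997, Lemma 1.4.3). For probability measures on a Polish space,

$$\mathrm{KL}(\nu\|\tilde\nu)=\sup_g\{\nu(g)-\ln\tilde\nu(e^g)\},$$

where $g$ ranges over bounded continuous functions. By bounded pointwise approximation, bounded Lipschitz functions suffice. In particular, KL is jointly convex and lower semicontinuous.

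### A.2 Reparametrization results from Yomdin (1987) and Gromov (1987)

**Algebraic lemma** (for a complete proof, see Pila and Wilkie, 2006). A semialgebraic subset of $[0,1]^e$ of dimension at most $d$ is the union of the images of at most $C$ maps $\psi:(0,1)^d\to\mathbb R^e$ of class $C^\alpha$ with $[\psi]_\alpha\le1$. The constant $C$ depends only on $\alpha$, $d$, $e$, and the number and degrees of the defining polynomials.

We use the following consequence, whose proof is Yomdin's argument.

**Lemma A.1.** *Let $g:(0,1)^d\to\mathbb R^q$ be $C^\alpha$ with $[g]_\alpha\le K$, where $K\ge1$. Then $(0,1)^d$ is covered by the images of at most $C(\alpha,d,q)K^{q+d/\alpha}$ maps $\psi:(0,1)^d\to(0,1)^d$ with $[\psi]_\alpha\le1$ and $[g\circ\psi]_\alpha\le1$.*

*Proof.* Cover the cube by $O(K^{d/\alpha})$ open subcubes of side $K^{-1/\alpha}$, and rescale each to unit size. The derivatives of order $\alpha$ are then bounded by one. Hence $g=P+e$, where $P$ is the Taylor polynomial of degree $\alpha-1$ at the centre, and $e$ and its derivatives up to order $\alpha$ are $O(1)$.

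The range of $P$ has diameter $O(K)$, so it is covered by $O(K^q)$ unit cubes. For each of these, apply the algebraic lemma to the part of the graph of $P$ with values in that cube. The first $d$ coordinates of the resulting maps give $O(1)$ maps $\psi$ with $[\psi]_\alpha\le1$ and $[P\circ\psi]_\alpha\le1$. The chain rule gives $[g\circ\psi]_\alpha=O(1)$. A final subdivision into $O(1)$ subcubes reduces this bound to one. ∎
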